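\documentclass[12pt]{article}
\usepackage{fullpage,amssymb,amsmath}
\newcommand{\E}{{\rm E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Large deviations of variance estimators in critical branching processes with non-homogeneous immigration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\small \textbf{Abstract}}\end{center}

\noindent Logarithmic asymptotics are found for the error probabilities of weighted conditional least squares estimators of the offspring variance in critical branching processes whose immigration mean $\alpha_n$ increases to infinity. Under Cram\'er conditions, the tails of the standardized estimators are Gaussian below the level $\sqrt{\alpha_n}$ and heavier above it. If $\alpha_n=o(n)$, the unweighted estimator satisfies a large deviation principle with speed of order $n^{3/7}\alpha_n^{4/7}$ and an explicit non-convex rate function. A median estimator, in contrast, has exponentially small error probabilities. The proofs rest on exponential supermartingales and changes of measure.

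\medskip
\noindent\textit{Key Words:} branching processes, immigration, least squares estimators, offspring variance, large deviations, moderate deviations.

\medskip
\noindent\textit{MSC:} Primary 60J80; Secondary 60F10, 62F12.

\section{Introduction}

Cell populations that are renewed from a hidden pool of stem cells lead to branching processes with time-dependent immigration (Yakovlev and Yanev, 2006; Hyrien and Yanev, 2010). The offspring variance measures the demographic noise in such a population, and it is needed for inference on the offspring mean (Rahimov, 2008). When it is estimated from a single series of counts, one wants to know how often the estimate is far from the truth. For a survey of these processes see Rahimov (2021).

Let the offspring numbers $\{X_{n,i}\}$ and the immigrant numbers $\{\xi_n\}$ be mutually independent, non-negative and integer valued, with the $X_{n,i}$ identically distributed. The population sizes are
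\[
Z_0=0,\qquad Z_n=\sum_{i=1}^{Z_{n-1}}X_{n,i}+\xi_n,\quad n\ge1. \tag{1}
\]
For reproduction we assume, with some $t_0>0$,
\[
\E X_{1,1}=1,\qquad b^2:={\rm Var}X_{1,1}>0,\qquad \E e^{t_0X_{1,1}}<\infty. \tag{2}
\]
For immigration we assume that $\alpha_n:=\E\xi_n$ is positive, non-decreasing and regularly varying with exponent $\alpha\ge0$, and that
\[
\alpha_n\to\infty,\qquad \log\E e^{t(\xi_n-\alpha_n)}\le C_0\alpha_nt^2\quad(|t|\le t_0,\ n\ge1). \tag{3}
\]
In particular $\beta_n^2:={\rm Var}\,\xi_n\le2C_0\alpha_n$. Put $A_n:=\E Z_n\sim n\alpha_n/(\alpha+1)$, and write $\E_k$ for expectation given $Z_0,\dots,Z_k$. Both
\[
M_k:=Z_k-Z_{k-1}-\alpha_k\quad\mbox{and}\quad V_k:=M_k^2-b^2Z_{k-1}-\beta_k^2
\]
are martingale differences. For a fixed real $q\ge1$, regression of $M_k^2-\beta_k^2$ on $Z_{k-1}$ with weights $Z_{k-1}^{q-2}$ leads to
\[
\widehat{b^2_n}:=\frac{\sum_{k=1}^nZ_{k-1}^{q-1}(M_k^2-\beta_k^2)}{\sum_{k=1}^nZ_{k-1}^q}, \tag{4}
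\]
where $0^0=1$, and $\widehat{b^2_n}:=0$ if the denominator vanishes. For $q=2$ this is the conditional least squares estimator (CLSE), and for $q=1$ it is the ratio estimator.

Winnicki (1991) and Ma and Wang (2010) found limit laws for variance estimators under homogeneous immigration. For increasing immigration, Rahimov and Yanev (2012) proved that the CLSE is asymptotically normal, and they asked about other weights. Eq.~(2)--(3) correspond to their case $\theta=1$, in which the rate is $n^{1/2}$ and the limiting variance is $\sigma^2=2b^4(2\alpha+3)^2/(4\alpha+5)$. Work on rare events for related processes concerns other quantities. Li and Zhang (2021) and Gonz\'alez et al.\ (2026) obtain large deviations by way of harmonic moments, Sharipov and Wachtel (2024) study lower deviations of $Z_n$, and Yu et al.\ (2018) study the total population of a subcritical process. We know of no such result for Eq.~(4).

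We ask how far into the tails the normal approximation holds, and what replaces it. The estimator averages $n$ asymptotically chi-square terms with comparable weights, which suggests error probabilities of order $e^{-cn}$. This is false when $\alpha_n=o(n)$, because the weights can collapse onto a few generations.

The mechanism is as follows. Measure the cost of an event by minus the logarithm of its probability. Holding the population near a low level $z$ for $n$ generations costs about $n\alpha_n^2/z$. Letting it climb to a level $H$ in the last $m$ generations costs $H/m$, and making the last $m$ residuals atypical costs $m$. These residuals control Eq.~(4) once $mH^q\asymp nz^q$. Equating the three costs gives $m\asymp n^{3/7}\alpha_n^{4/7}$ for $q=2$.

That one short excursion can produce a sublinear speed is known for additive functionals of ergodic diffusions (Nickelsen and Touchette, 2018; Bazhba et al., 2022). Here the process is transient, and the excursion has to be preceded by a long confinement. We bound the probability from above by a supermartingale built on a quasi-potential, in the manner of Freidlin and Wentzell (2012), and from below by a change of measure.

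For $y>0$, $y\ne1$, let $\omega<1$ be the non-zero root of $y\omega+\log(1-\omega)=0$. It has the sign of $y-1$, so that $\mu:=(y-1)\omega>0$. For $0\le x\le1$ put
\[
D(x):=y\omega x^q+\log(1-\omega x^q),\quad p(x):=\sqrt{(1-\omega x^q)D(x)},\quad J(y):=\int_0^1\frac{p(x)}{\sqrt x}\,dx, \tag{5}
\]
and define
\[
I(y):=\frac{3q+1}{2q}\left(q\mu J(y)^{2q}\right)^{\frac1{3q+1}},\qquad
v_n:=\left(\sum_{k=1}^n\Big(\frac{\alpha_k}{b^2}\Big)^{\frac{2q}{q+1}}\right)^{\frac{q+1}{3q+1}}. \tag{6}
\]
Thus $v_n\asymp n^{(q+1)/(3q+1)}\alpha_n^{2q/(3q+1)}$. Let $y_n\ne1$ be a sequence in a compact subset of $(0,\infty)$. Denote by $\cE_n$ the event $\{\widehat{b_n^2}\ge y_nb^2\}$ if $y_n>1$, and the event $\{\widehat{b_n^2}\le y_nb^2\}$ if $y_n<1$. Put $Z_{\max}:=\max_{k\le n}Z_k$.

\medskip
\noindent{\bf Theorem 1}\ Assume Eq.~(2)--(3). If $n(y_n-1)^2/\alpha_n\to\infty$, then
\[
-\log P(\cE_n)\sim v_nI(y_n). \tag{7}
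\]
Moreover, conditionally on $\cE_n$, $Z_{\max}/H^*\to1$ in probability, where
\[
H^*:=\left(\frac{2q}{3q+1}\cdot\frac{b\,v_nI(y_n)}{J(y_n)}\right)^2. \tag{8}
\]

On the other side of the threshold the weights behave as if they were deterministic. The answer is then that for a weighted sum of chi-square variables (compare Bercu et al., 1997).

\medskip
\noindent{\bf Theorem 2}\ Assume Eq.~(2)--(3) and put $\rho:=q(\alpha+1)$. If $n(y_n-1)^2\to\infty$ and $n(y_n-1)^2/\alpha_n\to0$, then $-\log P(\cE_n)\sim nI_0(y_n)$, where
\[
I_0(y):=\sup_{u<1}\Phi(u),\qquad \Phi(u):=\frac12\int_0^1\big(yus^\rho+\log(1-us^\rho)\big)\,ds. \tag{9}
\]

\noindent{\bf Corollary 1}\ Assume Eq.~(2)--(3) and $\alpha_n=o(n)$. Then $\widehat{b_n^2}/b^2$ satisfies the large deviation principle on $\mathbb R$ with speed $v_n$ and good rate function $I$, where $I(1):=0$ and $I(y):=\infty$ for $y\le0$. For $q>1$ the function $I$ is not convex.

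\medskip
\noindent{\bf Corollary 2}\ Assume Eq.~(2)--(3) and let $q=2$. If $x_n\to\infty$ and $x_n=o(\sqrt n)$, then, for either sign,
\[
-\log P\left(\pm\sqrt n\,(\widehat{b_n^2}-b^2)\ge x_n\right)\sim
\begin{cases}
x_n^2/(2\sigma^2),& x_n^2/\alpha_n\to0,\\[2pt]
c_\alpha\,(\alpha_n/b^2)^{4/7}(x_n/b^2)^{6/7},& x_n^2/\alpha_n\to\infty,
\end{cases} \tag{10}
\]
where $c_\alpha=\frac74\,{\rm B}(\frac34,\frac32)^{4/7}\big(\frac3{4\alpha+3}\big)^{3/7}$ and ${\rm B}$ is the beta function.

\medskip
The function $I$ depends on neither the offspring law nor the immigration laws. For $q=2$ and fixed $y$ we have $H^*\asymp n^{6/7}\alpha_n^{8/7}=o(A_n)$. So when the CLSE fails, the whole trajectory stays far below the expected final size.

The slow speed is due to the estimator and not to the model. Let $\widetilde{b_n^2}$ be a sample median of $M_k^2/(Z_{k-1}+1)$, $1\le k\le n$, divided by the median of the $\chi^2_1$ distribution.

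\medskip
\noindent{\bf Theorem 3}\ Assume Eq.~(2)--(3). For every $d>0$ there is $c>0$ such that $P(|\widetilde{b_n^2}-b^2|>d)\le e^{-cn}$ for all large $n$.

\medskip
\noindent{\bf Example 1 (Poisson immigration)}\ Let $\xi_n$ be Poisson with mean $n^\alpha$. For $0<\alpha<1$, the speed for an error of fixed size is of order $n^{(3+4\alpha)/7}$ for the CLSE and $n^{(1+\alpha)/2}$ for the ratio estimator. For $\alpha>1$ it is $n$ for both.

\medskip
\noindent{\bf Example 2 (Neyman Type A immigration)}\ Let $\E s^{\xi_n}=\exp(\lambda_n(e^{\varphi(s-1)}-1))$, where $\varphi>0$ is fixed and $\lambda_n\uparrow\infty$ varies regularly. Then Eq.~(3) holds with $\alpha_n=\varphi\lambda_n$, and the tails of the standardized CLSE cease to be Gaussian at the order $\sqrt{\lambda_n}$.

\section{Preliminaries}

We write $y=y_n$, $\ep:=|y-1|$ and $N:=n\ep^2$. Limits are taken as $n\to\infty$. The constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the parameters $H$, $\eta$, $\kappa$ introduced below. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$ and $\kappa$.

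By Eq.~(3), $P(\xi_k=0)\le e^{-c\alpha_k}$, so the denominator in Eq.~(4) vanishes with probability at most $e^{-cn\alpha_n}$. This is negligible in Theorems 1 and 2, where all costs turn out to be $O(\sqrt{n\alpha_n})$. We may therefore replace $\cE_n$ by
\[
\cE:=\Big\{(y-1)\sum_{k=1}^nZ_{k-1}^{q-1}\big(M_k^2-\beta_k^2-yb^2Z_{k-1}\big)\ge0\Big\}. \tag{11}
\]
For lower bounds we use the standard consequence of Jensen's inequality
\[
-Q(\cE)\log P(\cE)\le\mathcal K(Q|P)+\log2, \tag{12}
\]
where $Q\ll P$ and $\mathcal K$ is relative entropy.

The first lemma compares one generation with a Gaussian step. Put
\[
\ell:=\sqrt n\,\alpha_n,\quad\delta:=\alpha_n^{-1/8},\quad\cB_k:=\{|M_k|\le\delta(Z_{k-1}+\ell)\},\quad\cB:=\bigcap_{k\le n}\cB_k.
\]
Given $Z_{k-1}=z$ and real numbers $\lambda,\nu$, denote
\[
a:=\lambda b\sqrt z,\qquad w:=\nu b^2z,\qquad\varrho:=|\lambda|\sqrt{z+\ell}+|\nu|(z+\ell),
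\]
and $\psi:=\log\E_{k-1}(e^{\lambda M_k+\nu V_k/2};\cB_k)$. The \emph{tilted law} of $Z_k$ has density $e^{\lambda M_k+\nu V_k/2-\psi}1_{\cB_k}$ with respect to the original conditional law. Its expectation is denoted by $\widetilde\E$.

\medskip
{\bf Lemma 1}\ For large $n$, $P(\cB^c)\le\exp(-cn^{1/2}\alpha_n^{3/4})$. For fixed $K>1$ the following holds uniformly in $k\le n$, $z\ge0$, and $\lambda,\nu$ with $\varrho\le K$ and $\nu b^2(z+\ell)\le1-1/K$. With $r_j$ denoting terms $o(1)\varrho^j+O(n^{-2})$,
\[
\psi=\frac{a^2}{2(1-w)}-\frac{w+\log(1-w)}2+r_2, \tag{13}
\]
\[
\widetilde\E M_k=\frac{ab\sqrt z}{1-w}+r_1\sqrt{z+\ell},\qquad
\widetilde\E V_k=b^2z\Big(\frac w{1-w}+\frac{a^2}{(1-w)^2}\Big)+r_1(z+\ell). \tag{14}
\]
The tilted variances of $M_k$ and $V_k$ are $O(z+\ell)$ and $O((z+\ell)^2)$, and the relative entropy of the tilted law is
\[
\frac12\Big(\frac w{1-w}+\frac{a^2}{(1-w)^2}+\log(1-w)\Big)+r_2. \tag{15}
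\]

{\bf Proof.}\ By Eq.~(2)--(3), for small $|t|$,
\[
\log\E_{k-1}e^{tM_k}=\tfrac12b^2zt^2(1+O(|t|))+O(\alpha_kt^2). \tag{16}
\]
Put $G:=M_k/(b\sqrt{z+\ell})$ and $\varsigma:=z/(z+\ell)$. Chernoff's bound gives, conditionally and uniformly,
\[
P(|G|\ge x)\le2e^{-(1-o(1))x^2/2},\qquad0\le x\le\delta\sqrt{z+\ell}/b.
\]
The right endpoint yields the bound on $P(\cB^c)$. Eq.~(16) also shows that $G$ converges to $N(0,\varsigma_0)$, with all its moments, along any sequence on which $\varsigma\to\varsigma_0$.

Regard $\psi$ as a function of $a'=\lambda b\sqrt{z+\ell}$ and $w'=\nu b^2(z+\ell)$. These range over a compact convex set that contains the origin and on which $w'\le1-1/K$. The Hessian of $\psi$ is the tilted covariance matrix of $(G,G^2/2)$. The tail bound makes $(1+G^4)e^{a'G+w'G^2/2}1_{\cB_k}$ uniformly integrable. Arguing along subsequences, we see that the Hessian differs uniformly by $o(1)$ from the one obtained when $G$ is $N(0,\varsigma)$ and there is no truncation.

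In that Gaussian case $\psi$ equals the main term of Eq.~(13), which vanishes at the origin together with its gradient. In our case the value and the gradient at the origin are $O(n^{-2})$, by the Cauchy--Schwarz inequality and the tail bound. Integrating from the origin gives Eq.~(13)--(14). The entropy equals $\lambda\widetilde\E M_k+\nu\widetilde\E V_k/2-\psi$, which gives Eq.~(15). \hfill$\Box$

\medskip
{\bf Lemma 2}\ Uniformly for $y$ in compact subsets of $(0,\infty)$, we have $|\omega|\asymp\ep$, $\mu\asymp\ep^2$, $J\asymp\ep$ and
\[
D(x)\asymp\ep^2x^q(1-x^q),\qquad D(x)=\mu x^q(1+O(x^q)). \tag{17}
\]
The derivatives of $D/\ep^2$ and $p/\ep$ are uniformly bounded on compact subsets of $(0,1)$. The function $I$ is continuous, strictly decreasing on $(0,1]$, strictly increasing on $[1,\infty)$, and tends to infinity at $0$ and at $\infty$. As $y\to1$,
\[
\mu\sim2\ep^2,\qquad J\sim\frac{\sqrt2}q\,{\rm B}\Big(\frac{q+1}{2q},\frac32\Big)\ep. \tag{18}
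\]

{\bf Proof.}\ The map $\omega\mapsto y=-\omega^{-1}\log(1-\omega)$ is an increasing diffeomorphism of $(-\infty,1)$ onto $(0,\infty)$, with $y-1\sim\omega/2$ at the origin. Also $\mu=-\omega-\log(1-\omega)$. We have $D(x)=d(x^q)$, where $d(u):=\log(1-\omega u)-u\log(1-\omega)$ satisfies
\[
d(0)=d(1)=0,\qquad d'(0)=\mu,\qquad d''(u)=-\omega^2(1-\omega u)^{-2}.
\]
This gives Eq.~(17) and the bounds on derivatives. It also gives $d(u)\sim\omega^2u(1-u)/2$ as $\omega\to0$, and hence Eq.~(18). Next,
\[
\frac{\partial}{\partial\omega}\big((1-\omega u)d(u)\big)=u\Big(\frac{\omega(1-u)}{1-\omega}-d(u)\Big).
\]
For $0<u<1$ this is negative if $\omega<0$. It is positive if $\omega>0$, because
\[
d(u)=\log\Big(1+\frac{\omega(1-u)}{1-\omega}\Big)+(1-u)\log(1-\omega).
\]
So $J$ and $\mu$ increase as $\omega$ moves away from $0$ in either direction, and $\mu\to\infty$ at both ends. \hfill$\Box$

\medskip
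For the rest of this section assume $N/\alpha_n\to\infty$. For $H>0$ and $k\le n$ define
\[
z_k:=\Big(\frac{\alpha_k^2H^q}{q\mu b^2}\Big)^{\frac1{q+1}},\qquad t_k:=\frac{\alpha_k}{b^2z_k},\qquad e_k:=\frac{q+1}2\mu\Big(\frac{z_k}H\Big)^q=\frac{q+1}{2q}\cdot\frac{\alpha_k^2}{b^2z_k}.
\]
All three are non-decreasing in $k$. By concavity, with equality at $z=z_k$,
\[
\tfrac12t_k^2b^2z-t_k\alpha_k-\tfrac12\mu(z/H)^q\le-e_k,\qquad z\ge0. \tag{19}
\]
The costs of the confinement and of the climb will be expressed through
\[
\Psi_1(H):=\sum_{k=1}^ne_k\qquad\mbox{and}\qquad\Psi_2(H):=\frac{J(y)\sqrt H}b.
\]
Since $\Psi_1$ is proportional to $H^{-q/(q+1)}$, differentiation shows that $\Psi_1+\Psi_2$ has its minimum at the point $H^*$ of Eq.~(8). The minimum is $\Psi:=v_nI(y)$, and
\[
\frac{\Psi_1(H^*)}{q+1}=\frac{\Psi_2(H^*)}{2q}=\frac\Psi{3q+1}. \tag{20}
\]

Put $R:=\ep\sqrt H/\alpha_n$. The definitions and regular variation give
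\[
z_n\asymp HR^{-\frac2{q+1}},\quad t_n\asymp\frac\ep{\sqrt H}R^{-\frac{q-1}{q+1}},\quad\Psi_1\asymp ne_n\asymp NR^{-\frac{2q}{q+1}},\quad\Psi_2\asymp\ep\sqrt H=\alpha_nR.
\]
At $H=H^*$, Eq.~(20) forces $R^{(3q+1)/(q+1)}\asymp N/\alpha_n\to\infty$. Hence $\Psi\to\infty$ and $\Psi^2\asymp\Psi_1\Psi_2\le CN\alpha_n$. Therefore $\Psi\le C\sqrt{n\alpha_n}$ and $z_n\asymp n\alpha_n^2/\Psi\ge c\sqrt n\,\alpha_n^{3/2}$ at $H=H^*$. For any fixed $\kappa_0>0$ it follows that, uniformly in $H\ge\kappa_0H^*$ and for large $n$,
\[
R\to\infty,\quad\ell=o(z_n),\quad z_n=o(H),\quad e_n=o(\ep^2),\quad t_n\le C\ep/\sqrt H. \tag{21}
\]

When $Z_{k-1}=z$ we write $x:=z/H$ and $\nu(z):=\omega z^{q-1}/(b^2H^q)$, so that the corresponding $w$ in Lemma 1 is $\omega x^q$. Then $\cE=\{\sum_{k\le n}W_k\ge0\}$, where
\[
W_k:=\tfrac12\nu(z)\big(M_k^2-\beta_k^2-yb^2z\big)=\tfrac12\nu(z)V_k-\tfrac12\mu x^q. \tag{22}
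\]

{\bf Proposition 1.}\ Fix $\kappa_0>0$ and a sufficiently small $\eta>0$. For all large $n$ and all $H\ge\kappa_0H^*$,
\[
P\big(\cE\cap\cB,\ Z_{\max}\le(1-\eta)H\big)\le2\exp\big(-(1-2\sqrt\eta)\Psi_1(H)+C\eta\Psi_2(H)\big), \tag{23}
\]
\[
P\big(\cE\cap\cB,\ (1-2\eta)H<Z_{\max}\le(1-\eta)H\big)\le2\exp\big(-(1-2\sqrt\eta)(\Psi_1(H)+\Psi_2(H))\big). \tag{24}
\]

{\bf Proof.}\ Choose smooth functions $\chi_0,\chi_1$ with values in $[0,1]$ as follows. The function $\chi_0$ equals $1$ on $[0,\eta]$ and $0$ on $[2\eta,\infty)$. The function $\chi_1$ equals $1$ on $[3\eta,1-3\eta]$ and $0$ outside $[2\eta,1-2\eta]$. Define
\[
g(z):=H\int_0^{z/H}\chi_0(s)\,ds,\qquad f(z):=\frac{\sqrt H}b\int_0^{z/H}\chi_1(s)\frac{p(s)}{\sqrt s}\,ds.
\]
Put $\vartheta:=1-\sqrt\eta$, $\tau:=\min\{k:Z_k>(1-2\eta)H\}$ and
\[
Y_k:=W_k+\vartheta1_{\{k\le\tau\}}\big(f(Z_k)-f(Z_{k-1})\big)-\vartheta t_k\big(g(Z_k)-g(Z_{k-1})\big).
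\]
We claim that, uniformly on $\{Z_{k-1}\le(1-\eta)H\}$,
\[
\log\E_{k-1}(e^{Y_k};\cB_k)\le-\vartheta e_k+o(e_n)+O(n^{-2}). \tag{25}
\]
By Eq.~(17), if $\eta$ is small and $x\le2\eta$, then with $w=\omega x^q$,
\[
\frac{\vartheta^2}{1-w}\le\vartheta-\eta\qquad\mbox{and}\qquad D(x)\ge(\vartheta+\eta)\mu x^q. \tag{26}
\]
We also use the identity $w+\log(1-w)+\mu x^q=D(x)$.

Suppose first that $x\le\eta/2$. On $\cB_k$ we have $Z_k\le\eta H$ by Eq.~(21), so that $Y_k=W_k-\vartheta t_k(M_k+\alpha_k)$. Apply Lemma 1 with $\lambda=-\vartheta t_k$ and $\nu=\nu(z)$. Since $\ell\le z_n$,
\[
\varrho^2\le C\big(t_k^2(z+\ell)+\mu((z+\ell)/H)^q\big)\le C(t_k^2z+\mu x^q+e_n).
\]
Thus the left side of Eq.~(25) equals
\[
\frac{\vartheta^2t_k^2b^2z}{2(1-w)}-\vartheta t_k\alpha_k-\frac{D(x)}2+o(t_k^2z+\mu x^q+e_n)+O(n^{-2}).
\]
The margins $\eta$ in Eq.~(26) absorb the error $o(t_k^2z+\mu x^q)$, and Eq.~(19) gives Eq.~(25).

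Suppose now that $\eta/2<x\le1-\eta$. Put
\[
\lambda:=\vartheta1_{\{k\le\tau\}}f'(z)-\vartheta t_kg'(z)=O(\ep H^{-1/2}).
\]
Both $f''$ and $t_kg''$ are $O(\ep H^{-3/2})$ everywhere. Further, $(Z_k-z)^2\le2V_k+O(H)$, while $\ep H^{-1/2}$ and $\lambda\alpha_k$ are $o(\ep^2)$ because $R\to\infty$. Taylor's formula therefore gives
\[
Y_k\le\lambda M_k+\tfrac12\nu'V_k-\tfrac12\mu x^q+o(\ep^2),\qquad\nu'=\nu(z)+o(\ep^2/H),
\]
where $\nu'$ is known at time $k-1$. By Lemma 1, the left side of Eq.~(25) is at most
\[
\frac{\lambda^2b^2z}{2(1-w)}-\frac{D(x)}2+o(\ep^2).
\]
If $x\ge2\eta$, then $g'(z)=0$ and $\lambda^2b^2z\le\vartheta^2(1-w)D(x)$. If $x<2\eta$, then $f'(z)=0$ and
\[
\lambda^2b^2z\le\vartheta^2q\mu(z_k/H)^{q-1}x\le\vartheta^2\mu x^q
\]
for large $n$, so Eq.~(26) applies. In both cases the bound is at most $-\eta D(x)/2+o(\ep^2)$. This is less than $-e_n$, because $D(x)/\ep^2$ is bounded away from zero here and $e_n=o(\ep^2)$. Eq.~(25) is proved.

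Iterating Eq.~(25) and using $ne_n\asymp\Psi_1(H)$, we obtain
\[
\E\Big(\exp\sum_{k\le n}Y_k;\ \cB,\ Z_{\max}\le(1-\eta)H\Big)\le2e^{-(1-2\sqrt\eta)\Psi_1(H)}.
\]
Since $t_k$ is non-decreasing and $0\le g\le2\eta H$, summation by parts gives
\[
\sum_{k\le n}t_k\big(g(Z_k)-g(Z_{k-1})\big)\le2\eta t_nH\le C\eta\Psi_2(H).
\]
On $\cE$, therefore, $\sum_{k\le n}Y_k\ge\vartheta f(Z_{\tau\wedge n})-C\eta\Psi_2(H)$. We always have $f\ge0$, and $f(Z_\tau)\ge(1-C\eta)\Psi_2(H)$ if $\tau\le n$. Markov's inequality gives Eq.~(23) and (24). \hfill$\Box$

\medskip
{\bf Proposition 2.}\ $-\log P(\cE)\le(1+o(1))\Psi$.

\medskip
{\bf Proof.}\ Fix $1<\kappa<2$ and a small $\eta>0$, and take $H=\kappa H^*$. Put
\[
h:=\frac{b\ep}{\sqrt H},\qquad F(x):=\frac{\sqrt x\,p(x)}{\ep(1-\omega x^q)}.
\]
Then $h\to0$, $\ep^2/h\asymp hH\asymp\Psi$ and $nh\asymp R^{2q/(q+1)}\ge R$. Let $\bar x$ solve $\bar x'=F(\bar x)$ with $\bar x(0)=\eta$. By Lemma 2 it reaches $1-\eta$ at a time $s_\eta=O(1)$. Put $n_2:=n-\lfloor s_\eta/h\rfloor$, so that $n_2\sim n$.

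We define a Markov law $Q$ in three stages. The integer $n_1\le n_2$ is chosen below.
\begin{itemize}
\item[(i)] For $k\le n_1$, the offspring law is exponentially tilted to have mean $m_k:=1-\alpha_k/z_k$. Immigration is unchanged.
\item[(ii)] For $n_1<k\le n_2$, the same is done with $m_k:=1+h$.
\item[(iii)] For $n_2<k\le n$, we use the tilted law of Lemma 1 with $a=p(x)$ and $w=\omega x^q$ if $x\in[\eta/2,1-\eta/2]$, and the original law otherwise.
\end{itemize}
In (i) and (ii), $|m_k-1|\le Ch$ by Eq.~(21). The tilted offspring laws thus have a uniformly bounded exponential moment, variance $b^2+O(h)$, and relative entropy $(1+o(1))(m_k-1)^2/(2b^2)$.

\smallskip
\emph{Choice of $n_1$.} For $k\le n_2$ the means $\zeta_k:=\E^QZ_k$ satisfy $\zeta_k=m_k\zeta_{k-1}+\alpha_k$. By induction, $\zeta_k\le z_k$ for $k\le n_1$. The choice $n_1=n_2$ would give $\zeta_{n_2}=o(H)$. The choice $n_1=\lceil n/2\rceil$ would give
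\[
\zeta_{n_2}\ge\frac{\alpha_{n_1}}h\big((1+h)^{n_2-n_1}-1\big)\ge\frac{cH}R(e^{cR}-1)>H.
\]
Changing $n_1$ by one changes $\zeta_{n_2}$ by a factor $1+O(h)$. We can therefore fix $n_1\ge n/2$ with $\zeta_{n_2}\sim\eta H$. In stage (ii), $\zeta_k-\zeta_{k-1}\ge h\zeta_{k-1}$, whence
\[
\sum_{n_1<k\le n_2}\zeta_{k-1}\le2\eta H/h. \tag{27}
\]

\emph{Moments in stages (i) and (ii).} Given $Z_{k-1}=z$, the variable $Z_k$ has mean $\bar z=m_kz+\alpha_k$. As in Eq.~(16), its central moments of order $j$ are $O((\bar z+1)^{j/2})$. For an integer $r\ge2$, its $r$th moment is therefore at most $\bar z^r+O((\bar z+1)^{r-1})\le(\bar z+C_r)^r$. By Minkowski's inequality in $L^r(Q)$,
\[
\|Z_k\|_r\le m_k\|Z_{k-1}\|_r+\alpha_k+C_r.
\]
Given $\eta'>0$, we have $C_r\le\eta'\alpha_k$ for all $k$ beyond some fixed $k_0$. Hence
\[
\|Z_k\|_r\le(1+\eta')\zeta_k+k_0C_r(1+h)^{(k-n_1)^+}.
\]
Since $\zeta_k\ge\alpha_{n_1}(1+h)^{k-n_1}$ for $k\ge n_1$, we get, for each $r$ and uniformly in $k$,
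\[
\|Z_k\|_r\le z_k+o(z_n)\quad(k\le n_1),\qquad\|Z_k\|_r\le(1+o(1))\zeta_k\quad(n_1\le k\le n_2). \tag{28}
\]
Taking $r=2$ shows that $Z_{n_2}/H\to\eta$ in $Q$-probability. Moreover,
\[
\Big\|\sum_{k\le n_1}Z_{k-1}^q\Big\|_r\le(1+o(1))\sum_{k\le n}z_k^q
\]
for every $r$. By Markov's inequality with $r$ arbitrarily large,
\[
\frac\mu2\sum_{k\le n_1}\Big(\frac{Z_{k-1}}H\Big)^q\le\frac{\Psi_1(H)}{q+1}+\eta\Psi \tag{29}
\]
with $Q$-probability tending to one.

\smallskip
\emph{Contribution of stages (i) and (ii).} Here $|\E^Q_{k-1}V_k|\le C(hz+h^2z^2)$ and $\E_{k-1}^QM_k^4\le C((z+\alpha_n)^2+h^4z^4)$. With $\hat x:=(z+\alpha_n)/H$, it follows that
\[
\big|\E^Q_{k-1}W_k+\tfrac12\mu x^q\big|\le C\ep^2x^q(H^{-1/2}+x),\qquad{\rm Var}^Q_{k-1}W_k\le C\ep^2(\hat x^q+\hat x^{2q+2}).
\]
We sum these bounds using Eq.~(27)--(28) and $n\ep^2(z_n/H)^q\asymp\Psi$. The martingale part of $\sum_{k\le n_2}W_k$ has variance $O(\Psi)=o(\Psi^2)$. In stage (i), the expectations of the first bound add up to $o(\Psi)$. In stage (ii), $\sum\E^Q|\E^Q_{k-1}W_k|\le C\eta\ep^2/h\le C\eta\Psi$. Together with Eq.~(29), this gives
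\[
Q\Big(\sum_{k\le n_2}W_k\ge-\frac{\Psi_1(H)}{q+1}-2\sqrt\eta\,\Psi\Big)\ge1-C\sqrt\eta-o(1). \tag{30}
\]
The relative entropy accumulated in these two stages is at most
\[
(1+o(1))\sum_{k\le n_2}\frac{\zeta_{k-1}(m_k-1)^2}{2b^2}\le\frac q{q+1}\Psi_1(H)+C\eta\Psi+o(\Psi). \tag{31}
\]

\emph{Contribution of stage (iii).} While $x\in[\eta/2,1-\eta/2]$, Lemma 1 shows that the increments of $Z_k/H$ have conditional mean $hF(x)+o(h)$ and conditional variance $O(1/H)$. There are $O(1/h)$ steps, $hH\to\infty$, and $F$ is uniformly Lipschitz on this interval. Doob's and Gronwall's inequalities, applied up to the first exit from the interval, yield
\[
\max_{n_2\le k\le n}\big|Z_k/H-\bar x((k-n_2)h)\big|\to0\quad\mbox{in $Q$-probability}.
\]
By Eq.~(14), $W_k$ has conditional variance $O(\ep^2)$ and conditional mean $\Gamma(x)+o(\ep^2)$, where
\[
\Gamma(x):=\frac{w(w+D(x))}{2(1-w)}-\frac{\mu x^q}2=-\frac{x\,p(x)p'(x)}{q(1-w)}.
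\]
The last equality follows by differentiating $p^2=(1-w)D$. By Eq.~(15), the entropy of one step is $\Gamma(x)+D(x)+o(\ep^2)$, which is $O(\ep^2)$.

Sums over the steps are thus Riemann sums for integrals over $[\eta,1-\eta]$ with respect to
\[
\frac{dx}{hF(x)}=\frac{\sqrt H}b\cdot\frac{(1-w)\,dx}{\sqrt x\,p(x)}.
\]
The integral of $D$ is at most $\Psi_2(H)$. The integral of $\Gamma$ is
\[
-\frac{\sqrt H}{qb}\int_\eta^{1-\eta}\sqrt x\,p'(x)\,dx.
\]
By integration by parts and Eq.~(17), it differs from $\Psi_2(H)/(2q)$ by at most $C\sqrt\eta\,\Psi$. The martingale part of $\sum W_k$ again has variance $O(\Psi)$. Hence
\[
Q\Big(\sum_{n_2<k\le n}W_k\ge\frac{\Psi_2(H)}{2q}-C\sqrt\eta\,\Psi\Big)\to1, \tag{32}
\]
and the entropy of stage (iii) is at most $(1+\frac1{2q})\Psi_2(H)+C\sqrt\eta\,\Psi+o(\Psi)$.

\smallskip
By Eq.~(20),
\[
\frac{\Psi_2(H)}{2q}-\frac{\Psi_1(H)}{q+1}\ge\frac{\sqrt\kappa-1}{3q+1}\,\Psi.
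\]
If $\eta$ is small enough for the given $\kappa$, Eq.~(30) and (32) imply $Q(\cE)\ge1-C\sqrt\eta-o(1)$. Adding the entropies and using Eq.~(20) once more, we get $\mathcal K(Q|P)\le(\sqrt\kappa+C\sqrt\eta+o(1))\Psi$. Apply Eq.~(12), and let $n\to\infty$, $\eta\to0$ and $\kappa\to1$, in this order. \hfill$\Box$

\section{Proof of Theorem 1}

Since $\Psi\le C\sqrt{n\alpha_n}$, Lemma 1 gives $P(\cB^c)\le e^{-2\Psi}$ for large $n$. Define $H_0$ by $\Psi_1(H_0)=3\Psi$. By Eq.~(20), $H_0=\kappa_0H^*$ with $\kappa_0<1$ depending only on $q$. For small $\eta$, Eq.~(23) gives
\[
P\big(\cE\cap\cB,\ Z_{\max}\le(1-\eta)H_0\big)\le2e^{-2\Psi}.
\]
The remaining values of $Z_{\max}$ are covered by the intervals $((1-2\eta)H_j,(1-\eta)H_j]$, where
\[
H_j:=H_0\Big(\frac{1-\eta}{1-2\eta}\Big)^j,\qquad j\ge1.
\]
We apply Eq.~(24) to each of them. The ratios $\Psi_i(H_j)/\Psi$, $i=1,2$, do not depend on $n$. We have $\Psi_1(H_j)+\Psi_2(H_j)\ge\Psi$, and $\Psi_2(H_j)/\Psi$ grows geometrically in $j$. Summing over $j$,
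\[
P(\cE)\le O(1)\,e^{-(1-2\sqrt\eta)\Psi}.
\]
As $\eta$ is arbitrary, this and Proposition 2 prove Eq.~(7).

Fix $d>0$. There is $d'\in(0,1)$ such that $\Psi_1(H)+\Psi_2(H)\ge(1+d')\Psi$ whenever $|H/H^*-1|\ge d/2$. For small $\eta$, the same summation over the relevant indices $j$ gives
\[
P\big(\cE,\ |Z_{\max}/H^*-1|>d\big)\le O(1)\,e^{-(1-2\sqrt\eta)(1+d')\Psi}=o(P(\cE)).
\]
This completes the proof. \hfill$\Box$

\medskip
{\bf Proof of Corollary 1.}\ If $\alpha_n=o(n)$, Theorem 1 applies to every fixed $y\ne1$. By Lemma 2, $I$ is continuous, strictly monotone on each side of $1$, and unbounded at both ends. The two tail asymptotics therefore imply the upper bound for closed sets and the lower bound for open intervals. By Eq.~(18), $I(y)\asymp|y-1|^{(2q+2)/(3q+1)}$ near $1$, and this exponent is less than one if $q>1$. \hfill$\Box$

\section{Proofs of Theorems 2 and 3}

{\bf Proof of Theorem 2.}\ The function $\Phi$ is strictly concave. Its maximizer $u_n$ solves
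\[
y=(\rho+1)\int_0^1\frac{s^\rho}{1-us^\rho}\,ds.
\]
The right side increases from $0$ to $\infty$ on $(-\infty,1)$ and equals $1$ at $u=0$. So $u_n$ stays in a compact subset of $(-\infty,1)$, has the sign of $y-1$, and satisfies $|u_n|\asymp\ep$ and $\Phi(u_n)\asymp\ep^2$.

Put $\eta_n:=(N/\alpha_n)^{1/4}$ and $\mathcal T:=\{\max_{k\le n}|Z_k-A_k|\le\eta_nA_n\}$. Until the martingale $Z_k-A_k$ leaves this band, Eq.~(16) gives $\log\E_{k-1}e^{tM_k}\le CA_nt^2$ for small $|t|$. The exponential maximal inequality with $t=\pm\eta_n/(2Cn)$ yields
\[
P(\mathcal T^c)\le2\exp(-c\sqrt{N\alpha_n}).
\]
We also have $N\le C\sqrt{n\alpha_n}$. Thus $\mathcal T^c$ and $\cB^c$ are both negligible at speed $N$.

Let $u=\kappa u_n$, with $\kappa\ge1$ fixed and close to $1$. Redefine $\nu(z):=uz^{q-1}/(b^2A_n^q)$, and define $W_k$ by the first equality in Eq.~(22). Again $\cE=\{\sum W_k\ge0\}$. Inside the band, $w=u((k/n)^\rho+o(1))$ uniformly, and Lemma 1 applies with $\lambda=0$ and $\varrho=O(\ep)$. It gives
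\[
\log\E_{k-1}(e^{W_k};\cB_k)=-\tfrac12\big(yw+\log(1-w)\big)+o(\ep^2).
\]
Iterating this with $\kappa=1$, we obtain $P(\cE\cap\cB\cap\mathcal T)\le\exp(-n\Phi(u_n)+o(N))$.

For the lower bound take $\kappa>1$. Let $Q$ use the corresponding tilted law until the band is left, and the original law afterwards. Up to that time, Lemma 1 shows that $Z_k-A_k$ has total drift $O(n\ep\sqrt{A_n})=O(\eta_n^2A_n)$ and a martingale part of variance $O(nA_n)=o(\eta_n^2A_n^2)$. Hence $Q(\mathcal T)\to1$.

On $\mathcal T$, the conditional means of the $W_k$ add up to $-nu\Phi'(u)+o(N)$, and $-nu\Phi'(u)\ge c(\kappa-1)N$. The conditional variances add up to $O(N)$. Hence $Q(\cE)\to1$. By Eq.~(15),
\[
\mathcal K(Q|P)\le n\big(\Phi(u)-u\Phi'(u)\big)+o(N)\le n\Phi(u_n)+C(\kappa-1)N+o(N).
\]
Apply Eq.~(12) and let $\kappa\to1$. \hfill$\Box$

\medskip
{\bf Proof of Corollary 2.}\ Take $y_n=1\pm x_n/(b^2\sqrt n)$. As $y\to1$,
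\[
I_0(y)\sim\frac{(2\rho+1)(y-1)^2}{4(\rho+1)^2},
\]
and here $\rho=2\alpha+2$. Theorem 2 gives the first line of Eq.~(10). For $q=2$, Eq.~(18) gives $I(y)\sim\frac74{\rm B}(\frac34,\frac32)^{4/7}|y-1|^{6/7}$, and $v_n\sim(3n/(4\alpha+3))^{3/7}(\alpha_n/b^2)^{4/7}$. Theorem 1 gives the second line. \hfill$\Box$

\medskip
{\bf Proof of Theorem 3.}\ We may assume $d<b^2$. Let $m_*$ be the median of $\chi_1^2$. By the central limit theorem and $\beta_k^2\le2C_0\alpha_n$, there are $L,\eta>0$ with the following property for large $n$. If $Z_{k-1}\ge L\alpha_n$, then each of the events
\[
M_k^2/(Z_{k-1}+1)\ge m_*(b^2+d),\qquad M_k^2/(Z_{k-1}+1)\le m_*(b^2-d)
\]
has conditional probability at most $1/2-3\eta$. Let $S$ be the number of $k\in(\eta n,n]$ with $Z_{k-1}<L\alpha_n$. By Azuma's inequality, it suffices to show that $P(S\ge\eta n)$ is exponentially small.

Given $Z_{k-1}=z$, put $\bar z:=z+\alpha_k+\alpha_n$, so that $Z_k+\alpha_n=\bar z+M_k\ge1$. Eq.~(16) gives $\E_{k-1}M_k^2\le C\bar z$ and $\E_{k-1}M_k^4\le C\bar z^2$. Splitting according to whether $M_k\ge-\bar z/2$, we find that $\E_{k-1}(M_k^2/(\bar z+M_k))\le C$. Therefore
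\[
\E_{k-1}\frac{z+\alpha_n}{Z_k+\alpha_n}=(z+\alpha_n)\Big(\frac1{\bar z}+\frac1{\bar z^2}\E_{k-1}\frac{M_k^2}{\bar z+M_k}\Big)\le1-\frac{\alpha_k-C}{\bar z}.
\]
For $k>\eta n$ and large $n$, the right side is at most $1$. If also $z<L\alpha_n$, it is at most $e^{-c'}$, where $c'>0$ depends on $L$ and $\eta$ but not on $n$. Iteration gives $\E(e^{c'S}/(Z_n+\alpha_n))\le1$. By the Cauchy--Schwarz inequality, $\E e^{c'S/2}\le(A_n+\alpha_n)^{1/2}$. The right side grows only polynomially, so Markov's inequality completes the proof. \hfill$\Box$

\section{Conclusion}

The growth of the immigration mean determines how far the normal approximation for least squares variance estimators extends. Standardized errors of smaller order than $\sqrt{\alpha_n}$ have Gaussian tails. Errors of larger order occur at the cost of a long depression of the population followed by a short climb, and Theorem 1 gives this cost exactly. When $\alpha_n=o(n)$, the speed of large deviations falls from $(n\alpha_n)^{1/2}$ towards $n^{1/3}\alpha_n^{2/3}$ as $q$ increases from $1$, while the median keeps its error probabilities exponentially small. We have not treated the crossover $n(y_n-1)^2\asymp\alpha_n$, weights with $q<1$, bounded immigration means, or immigration whose variance is of larger order than its mean.

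\vspace{0.3cm}\noindent{\bf REFERENCES}

\noindent Bazhba, M., Blanchet, J., Laeven, R.J.A., and Zwart, B. (2022). Large deviations asymptotics for unbounded additive functionals of diffusion processes. arXiv preprint.

\noindent Bercu, B., Gamboa, F., and Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. {\it Stochastic Processes and their Applications, 71}: 75-90.

\noindent Freidlin, M.I. and Wentzell, A.D. (2012). {\it Random Perturbations of Dynamical Systems (3rd Edition).} Heidelberg: Springer.

\noindent Gonz\'alez, M., Minuesa, C., del Puerto, I., and Vidyashankar, A.N. (2026). Large deviations for controlled branching processes: random slopes, harmonic moments, and transfer principles. arXiv:2609.23696.

\noindent Hyrien, O. and Yanev, N.M. (2010). Modelling cell kinetics using branching processes with nonhomogeneous Poisson immigration. {\it Proceedings of the Bulgarian Academy of Sciences, 63}(10): 1405-1414.

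\noindent Li, D. and Zhang, M. (2021). Harmonic moments and large deviations for a critical Galton-Watson process with immigration. {\it Science China Mathematics, 64}; arXiv:2004.08748.

\noindent Ma, Ch. and Wang, L. (2010). On estimation of the variances for critical branching processes with immigration. {\it Journal of Applied Probability, 47}: 526-542.

\noindent Nickelsen, D. and Touchette, H. (2018). Anomalous scaling of dynamical large deviations. {\it Physical Review Letters, 121}: 090602.

\noindent Rahimov, I. (2008). Asymptotic distribution of the CLSE in a critical process with immigration. {\it Stochastic Processes and their Applications, 118}: 1892-1908.

\noindent Rahimov, I. (2021). Homogeneous branching processes with non-homogeneous immigration. {\it Stochastics and Quality Control, 36}(2): 165-183.

\noindent Rahimov, I. and Yanev, G.P. (2012). Variance estimators in critical branching processes with non-homogeneous immigration. {\it Mathematical Population Studies, 19}(4): 188-199.

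\noindent Sharipov, S. and Wachtel, V. (2024). Lower deviations for branching processes with immigration. arXiv:2406.18724.

\noindent Winnicki, J. (1991). Estimation of the variances in the branching process with immigration. {\it Probability Theory and Related Fields, 88}: 77-106.

\noindent Yakovlev, A. and Yanev, N.M. (2006). Branching stochastic processes with immigration in analysis of renewing cell populations. {\it Mathematical Biosciences, 203}: 37-63.

\noindent Yu, S., Wang, D., and Chen, X. (2018). Large and moderate deviations for the total population arising from a sub-critical Galton-Watson process with immigration. {\it Journal of Theoretical Probability, 31}: 41-67.

\end{document}
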